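# Top-$p$ Temporal Difference Distillation: A Backtracking Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) distillation can be restricted to the teacher's top-$p$ tokens. Yu, Li and Zhang (2025) justify this by showing that the restricted MDP contains a near-optimal policy. Their student, however, is trained on unrestricted teacher samples, which no policy of that MDP can reproduce. We determine which policy their objective selects. After a shift of logits, the objective is exactly regularized behavior cloning of a different expert: a top-$p$ sampler that erases its last token at a rate set by the discount factor $\gamma$. Over $T$ tokens, the student's worst-case undiscounted regret in the restricted MDP is $T\log(1/\max\{p,\gamma\})+O(\log T)$. At $\gamma=1$ it is $(1+o(1))\log T$, whereas token-level cloning has linear regret. For a class of finite-state teachers, we find a sharp threshold in $\gamma$ between linear and bounded regret. The improvement has two costs. When $p\le\gamma<1$, the student's discounted sub-optimality can be nearly the largest possible. The sampler can also need exponentially many teacher calls, and we show that this is unavoidable. All results concern the exact population objective.

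## 1 Introduction

Distillation trains a small language model to imitate a large one (Hinton et al. 2015; Kim and Rush 2016). Matching the teacher one token at a time is behavior cloning (BC), whose errors can accumulate with the length of the response (Ross et al. 2011). This has motivated objectives from inverse reinforcement learning, notably inverse soft Q-learning (IQL; Garg et al. 2021), which Cundy and Ermon (2024) and Wulfmeier et al. (2024) apply to text.

Existing theory gives little reason to expect a gain from using such objectives offline. Li et al. (2022) identify settings in which offline distribution matching reduces to BC. Wulfmeier et al. (2024) rewrite $\chi^2$-regularized IQL as BC of the demonstrator plus a TD penalty. Xu et al. (2026) prove that IQL without that penalty essentially returns the BC policy. Their remedy propagates values from demonstrated states to unseen states that lead back to them. In a tree of prefixes, no such path back exists.

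Yu, Li and Zhang (2025) add an ingredient that these analyses do not cover. Their method, Bellman Distill (BD), runs IQL in a top-$p$ MDP $\mathcal M_p$, whose actions are the teacher's most likely tokens (Holtzman et al. 2020). They bound the sub-optimality of the best policy in $\mathcal M_p$, and infer that inverse reinforcement learning there will find a good student. But the demonstrator is not a policy of $\mathcal M_p$. At their setting $p=0.8$, up to a fifth of its tokens are masked.

This leads to our question: **which policy does the masked objective select, and how close is it to the best policy in $\mathcal M_p$?**

There are two obvious candidates. One renormalizes the teacher at each step, which is what token-level BC learns. The other conditions the whole response on containing no masked token, which is the undiscounted optimum. Their KL divergence can be linear in the response length (Gareev et al. 2024; see also Kempton and Burrell 2025).

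In general BD selects neither. It clones a backtracking search, although its MDP has no erase action and its data contain no revisions. Table 1 lists the consequences. We know of no earlier proof that an offline TD objective improves the horizon dependence of token-level BC on a tree of prefixes.

| Student | Worst-case regret | Regret for the teachers of Proposition 4(ii) |
|---|---|---|
| Token-level BC | $T\log(1/p)+O(\log T)$ | $\Theta(T)$ |
| BD, $\gamma\le p$ | $T\log(1/p)+O(\log T)$ | $\Theta(T)$ |
| BD, $p<\gamma<1$ | $T\log(1/\gamma)+O(\log T)$ | $\Theta(T)$ if $\gamma<\lambda$; $O(1)$ if $\gamma>\lambda$ |
| BD, $\gamma=1$ | $\log T+O(\log\log T)$ | $O(1)$ |

*Table 1: Undiscounted regret in $\mathcal M_p$. Here $\lambda$ is the per-token rate at which the teacher stays inside its top-$p$ sets.*

## 2 Preliminaries

**MDP notations.** Fix a prompt $s_0$, a finite vocabulary $\mathcal V$ and a response length $T\ge2$. Shorter responses are padded with a token of probability one. A state $s$ is a prefix with $|s|$ generated tokens, and $s_t=s_{t-1}a_t$. Value functions vanish at depth $T$. We write $P^\pi(s)$ for the probability of a prefix under a policy $\pi$, and $P^\star(s)$ for its probability under the teacher $\pi^\star$.

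The parameters are $p\in(0,1)$, a training discount $\gamma\in(0,1]$ and a regularization coefficient $\alpha>0$. Set
$$\ell=\log\frac1p,\qquad \mu=\max\{p,\gamma\},\qquad \eta=\frac{\log|\mathcal V|}{\alpha},\qquad \Gamma_n=\sum_{k=0}^{n-1}\gamma^k .$$

**Top-$p$ MDP.** Let $\mathcal A(s)$ be the smallest set of most likely tokens with teacher mass at least $p$, with ties broken in a fixed order. We call these tokens *retained*. They are the actions of $\mathcal M_p$, and its reachable states form a tree $\mathcal T$. All policies other than the teacher are policies of $\mathcal M_p$. Maximum likelihood on retained tokens yields the BC policy $\pi^{\rm bc}(a|s)\propto\pi^\star(a|s)$, $a\in\mathcal A(s)$.

**Soft sub-optimality.** Suppose the teacher is soft-optimal for a reward $r$ and an evaluation discount $\beta$. Then $\log\pi^\star(a|s)=r(s,a)+\beta V^\star(sa)-V^\star(s)$. Telescoping gives
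$$V^\star(s_0)-V^\pi(s_0)=D_\beta(\pi):=\mathbb E_\pi\sum_{t=1}^T\beta^{t-1}\log\frac{\pi(a_t|s_{t-1})}{\pi^\star(a_t|s_{t-1})}.$$
We use both $\beta=1$ and $\beta=\gamma$. For $\gamma<1$, the guarantee of Yu et al., written for state values, is
$$\min_\pi D_\gamma(\pi)\le D_\gamma(\pi^{\rm bc})\le\frac{\ell}{1-\gamma}.\tag{1}$$
It follows from $\pi^{\rm bc}/\pi^\star\le1/p$.

**Regret.** Let $z_n(s)$ be the probability that the teacher's next $n$ tokens after $s$ are all retained, and let $Z=z_T(s_0)$. The minimizer $\pi_p^\star$ of $D_1$ is the teacher conditioned to stay in $\mathcal T$:
$$\pi_p^\star(a|s)=\pi^\star(a|s)\,z_{n-1}(sa)/z_n(s),\qquad n=T-|s|.$$
The undiscounted regret in $\mathcal M_p$ is a divergence between laws of complete responses:
$$\operatorname{Reg}(\pi):=D_1(\pi)-D_1(\pi_p^\star)=D_1(\pi)+\log Z=\mathrm{KL}\big(P^\pi\,\|\,P^{\pi_p^\star}\big).$$
In particular, $\operatorname{Reg}(\pi^{\rm bc})\le T\ell$.

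**Bellman Distill.** For logits $Q$ and $a\in\mathcal A(s)$, put
$$V_Q(s)=\log\sum_{a'\in\mathcal A(s)}e^{Q(s,a')},\quad \pi_Q(a|s)=e^{Q(s,a)-V_Q(s)},\quad r_Q(sa)=Q(s,a)-\gamma V_Q(sa).$$
For functions on the non-root states of $\mathcal T$, define
$$\langle f,g\rangle=\sum_{s\in\mathcal T\setminus\{s_0\}}\gamma^{|s|-1}P^\star(s)f(s)g(s),\qquad\|f\|^2=\langle f,f\rangle .$$
The population BD objective, with the $\chi^2$ regularizer $\phi(x)=x-x^2/(4\alpha)$, is
$$\mathcal J(Q)=\langle1,r_Q\rangle-\frac{1}{4\alpha}\|r_Q\|^2-V_Q(s_0).\tag{2}$$
It has a unique maximizer $\hat Q$ (Lemma 1 in the appendix). We call $\hat\pi=\pi_{\hat Q}$ the *BD student*.

**Remark on $\mathcal J$.** Yu et al. average $\phi(r_Q)$ over all teacher transitions, with masked logits replaced by a constant. The terms at or after the first masked token involve no retained logit on $\mathcal T$, so we omit them. Their other term, the average of $V_Q(s)-\gamma V_Q(s')$, telescopes to $V_Q(s_0)$. We do not model their auxiliary pre-training loss or any clipping of retained logits. Section 4 explains why clipping matters.

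## 3 Method

### 3.1 Notation Setup

At a state $s$, a masked token in the data contributes $-V_Q(s)$ with no compensating logit. It therefore lowers the value of $s$, and the TD penalty passes this information to earlier tokens. The following sampler describes the net effect exactly.

**Definition 1 (backtracking sampler).** Start at $s_0$ and repeat until the current prefix $s$ has length $T$:

1. If $s\ne s_0$, erase its last token with probability $\gamma/(1+\gamma)$.
2. If no token was erased, draw $a\sim\pi^\star(\cdot|s)$, and append it if $a\in\mathcal A(s)$.

**Definition 2 (resistance and backtracking policy).** Set $R=0$ at depth $T$. At other states of $\mathcal T$, set
$$\frac1{R(s)}=\sum_{a\in\mathcal A(s)}\frac{\pi^\star(a|s)}{1+\gamma R(sa)},\qquad \pi^{\rm bt}(a|s)=\frac{\pi^\star(a|s)R(s)}{1+\gamma R(sa)} .$$

**Remark on the sampler.** The walk itself is known. Up to idle steps, it is the walk of Sinclair and Jerrum (1989) in the form of Rohatgi et al. (2025), with value guess $\gamma^{T-|s|}$ on $\mathcal T$. Rohatgi et al. also experiment with backtracking for constrained generation without a trained verifier. Their guarantees rest on mixing and on the accuracy of the value guess. Here the guess may be wrong by an exponential factor, and we analyze the first completed response. The electrical interpretation of such walks is classical (Doyle and Snell 1984; Lyons 1990).

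### 3.2 Optimality in $\mathcal M_p$

**Proposition 1 (BD clones the sampler).** *The sampler's output has law $P^{\pi^{\rm bt}}$. There are a state function $v$ and a constant $C_0$, both independent of $Q$, such that for every $Q$,*
$$\mathcal J(Q+v)=C_0+\mathbb E_{\pi^{\rm bt}}\sum_{t=1}^T\gamma^{t-1}\log\pi_Q(a_t|s_{t-1})-\frac1{4\alpha}\|r_Q\|^2 .$$
*Here $(Q+v)(s,a)=Q(s,a)+v(s)$ induces the same policy as $Q$. Moreover, $\hat\pi\to\pi^{\rm bt}$ as $\alpha\to\infty$.*

Without a mask, $\pi^{\rm bt}=\pi^\star$ and $v=0$, which recovers the identity of Wulfmeier et al. (2024). With a mask, the policy being cloned changes. The next result measures the benefit at every $\alpha$, with no assumption on the teacher.

**Proposition 2 (regret bound).** *Let $S_n=\sum_{k=0}^{n-1}\gamma^kp^{n-1-k}$. Then*
$$\operatorname{Reg}(\hat\pi)\le\log\Big(\frac{\Gamma_T}{S_T}+\eta Z\sum_{n=1}^T\frac1{S_n}\Big)\le(T-1)\log\frac1\mu+\log\big((1+\eta)T\big).$$
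*Both bounds hold for $\pi^{\rm bt}$ with $\eta=0$.*

**Proposition 3 (tightness).** *Fix $p,\gamma,\alpha$ and $|\mathcal V|>\lceil2/\gamma\rceil/p$. As $T\to\infty$, with suprema over teachers,*
$$\sup\operatorname{Reg}(\pi^{\rm bc})\ge T\ell-O(\log T),\qquad
\sup\operatorname{Reg}(\hat\pi)\ge\begin{cases}T\log(1/\mu)-O(\log T),&\gamma<1,\\ \log T-\log\log T-O(1),&\gamma=1.\end{cases}$$

Thus BD improves the worst-case regret per token exactly when $\gamma>p$. In the hard instances, the first few tokens determine how much mass is masked much later. For teachers without such long memory, the regret can be bounded even when $\gamma<1$.

**Definition 3 (survival rate).** A teacher has survival rate $\lambda\in(0,1]$ with distortion $c\ge1$ if $c^{-1}\lambda^n\le z_n(s)\le c\lambda^n$ for all $s\in\mathcal T$ and $0\le n\le T-|s|$.

For example, suppose $\pi^\star(\cdot|s)$ depends only on a finite state $x(s)$, and $x(sa)$ is determined by $x(s)$ and $a$. Let $K(x,x')$ be the probability of moving from $x$ to $x'$ by a retained token, so that $z_n=K^n\mathbf 1$. If $K$ is irreducible, Definition 3 holds for every $T$. The rate $\lambda$ is the Perron root, and $c=\max h/\min h$ for the right Perron vector $h$.

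**Proposition 4 (sharp threshold).**

*(i) If the teacher has survival rate $\lambda$ with distortion $c$, then*
$$\operatorname{Reg}(\hat\pi)\le\log\Big(c(c^2+\eta)\sum_{i=0}^{T-1}(\lambda/\gamma)^i\Big).$$
*This is $O(1)$ for $\gamma>\lambda$ and $O(\log T)$ for $\gamma=\lambda$.*

*(ii) Fix a finite-state teacher whose matrix $K$ has positive entries and whose row sums are not all equal. Then $\operatorname{Reg}(\pi^{\rm bc})=\Theta(T)$. For every $\gamma<\lambda$ and $\alpha>0$, also $\operatorname{Reg}(\hat\pi)=\Theta(T)$.*

The threshold parallels the recurrence threshold for biased walks on trees (Lyons 1990). Above it, the student tracks the *undiscounted* optimum, although it was trained with a discount. The reason is that the $\chi^2$ cost at depth $t$ grows at least as fast as $\lambda^{-t}$, up to a constant, which outweighs the factor $\gamma^t$. For general teachers, the same effect can break the discounted guarantee (1).

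**Proposition 5 (discounted sub-optimality).** *Let $\gamma<1$.*

*(i) If $p>\gamma$, then for every teacher and every $T$,*
$$D_\gamma(\hat\pi)\le\log\Big(\frac1{p-\gamma}+\frac{\eta}{1-\gamma}\Big).$$

*(ii) If $p\le\gamma$, then for every integer $2\le b<p|\mathcal V|$,*
$$\sup_{T,\,\pi^\star}D_\gamma(\hat\pi)\ge\frac{\log(b/p)}{1-\gamma}.$$

Every retained token has probability above $(1-p)/|\mathcal V|$. Hence no policy of $\mathcal M_p$ has $D_\gamma$ above $\log(|\mathcal V|/(1-p))/(1-\gamma)$, and part (ii) attains the leading term of this ceiling. The dependence on the vocabulary jumps from $O(\log\log|\mathcal V|)$ to $\Theta(\log|\mathcal V|)$ at $p=\gamma$.

In summary: **masking makes the TD objective look ahead. This can reduce undiscounted regret from linear to logarithmic or bounded. However, the student does not inherit the discounted guarantee that holds for the best policy of $\mathcal M_p$.**

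## 4 Implementation

**Scale of the logits.** Lemma 1 gives
$$V_{\hat Q}(s_0)\le(2\alpha+\log|\mathcal V|)\Gamma_T-2\alpha\gamma^{T-1}/Z.\tag{3}$$
For $\gamma>\lambda$, the optimal root logits are therefore negative and exponentially large in $T$. A fixed floor on retained logits excludes the maximizer for long responses. Yu et al. report clipping at $-10$.

**Cloning the sampler directly.** Proposition 1 suggests a way to avoid the large offsets. Generate responses using Definition 1, and fit the student by maximum likelihood. The population optimum is $\pi^{\rm bt}$, and the cost moves to data generation.

**Proposition 6 (regret against teacher calls).**

*(i) The sampler's expected number of teacher calls satisfies $N\le T^2p^{-1}(\mu/p)^{T-1}$. Consequently,*
$$\operatorname{Reg}(\pi^{\rm bt})+\log N\le T\ell+3\log T .$$

*(ii) Let $2\le b<p|\mathcal V|$ be an integer. Suppose an algorithm outputs a leaf of $\mathcal T$ and, for every teacher, reads at most $N$ next-token distributions in expectation. Then, for some teacher, its output law has regret at least*
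$$(T-1)\ell-\Big(1+\frac{\ell}{\log b}\Big)\log\big(b(N+1)T\big)-\log2 .$$

As $\gamma$ increases from $p$ to $1$, the sampler follows the optimal worst-case trade-off between regret and $\log N$, up to logarithmic terms and the factor $1+\ell/\log b$. That factor is about $1.02$ for $p=0.8$ and $b=40{,}000$. Rejecting every response that contains a masked token lies at the end of this trade-off, with zero regret and $1/Z$ expected attempts.

## 5 Numerical Evaluation

We trained no models. Table 2 evaluates the proved bounds at the settings of Yu et al., namely $p=0.8$, $\gamma=0.99$ and $\alpha=0.1$. We take $|\mathcal V|=50{,}257$ and $T=512$.

| Quantity | Value (nats) | Source |
|---|---|---|
| $\operatorname{Reg}(\pi^{\rm bc})$ | $\ge107$ for some teacher | (7), with $b=100$, $k=1$, $j=511$ |
| $\operatorname{Reg}(\hat\pi)$ | $\le12.8$ for every teacher | Proposition 2 |
| $\operatorname{Reg}(\pi^{\rm bt})$ | $\le8.1$ for every teacher | Proposition 2 |
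| $D_\gamma(\pi^{\rm bc})$ | $\le22.4$ for every teacher | (1) |
| $D_\gamma(\hat\pi)$ | $\ge83$ for some teacher | (9) and (10), with $b=40{,}000$, $k=8$ |

*Table 2: Both the gain and the loss appear at an ordinary response length.*

## 6 Conclusion

The top-$p$ TD objective clones a backtracking sampler, and its discount factor sets the amount of search. We obtained the worst-case regret rate for every discount factor, a sharp threshold for finite-state teachers, and a second threshold for discounted performance.

The main limitation is that the guarantees for BD concern the population maximizer over unrestricted logits. They do not describe a clipped network trained on finitely many samples, and so do not explain the reported benchmark gains. Low regret also need not mean better text: Gareev et al. (2024) found that globally normalized decoding often scores worse than local decoding.

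# Technical Appendix

## A Omitted Proofs

### A.1 Duality and energy

Write $w^\pi=P^\pi/P^\star$, abbreviated to $\hat w$ for $\hat\pi$ and $w^{\rm bt}$ for $\pi^{\rm bt}$. Regard $\log\pi(a|s)$ as a function of $sa$. For a state function $u$ vanishing at depth $T$, let $\nabla u(sa)=u(s)-\gamma u(sa)$. Since $\langle w^\pi,f\rangle=\mathbb E_\pi\sum_t\gamma^{t-1}f(s_t)$, we have
$$\langle w^\pi,\nabla u\rangle=u(s_0),\qquad\langle w^\pi,1\rangle=\Gamma_T,\qquad r_Q=\log\pi_Q+\nabla V_Q.\tag{4}$$

Define the energy and the entropy by
$$\mathcal E(\pi)=\|w^\pi\|^2=\mathbb E_\pi\sum_{t=1}^T\gamma^{t-1}w^\pi(s_t),\qquad\mathcal H(\pi)=-\langle w^\pi,\log\pi\rangle\in[0,\Gamma_T\log|\mathcal V|].$$
Let $\mathcal E_s$ and $\mathcal H_s$ be the same quantities for the problem with prompt $s$ and length $T-|s|$. Put $M_t=\mathbb E_{\hat\pi}\hat w(s_t)$, so that $\mathcal E(\hat\pi)=\sum_t\gamma^{t-1}M_t$.

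Part (a) below is the duality of Ho and Ermon (2016) and Garg et al. (2021), proved here with a mask. Part (b) is Thomson's principle for this tree.

**Lemma 1.**

*(a) $\mathcal J$ has a unique maximizer, and (3) holds. The policy $\hat\pi$ uniquely minimizes $F=\alpha\mathcal E-\mathcal H$.*

*(b) We have $w^{\rm bt}=\nabla(w^{\rm bt}R)$. For every $\pi$,*
$$\langle w^\pi,w^{\rm bt}\rangle=R(s_0),\qquad\mathcal E(\pi)=R(s_0)+\|w^\pi-w^{\rm bt}\|^2.\tag{5}$$
*The same holds in every subtree, so $R(s)=\min_\pi\mathcal E_s(\pi)$.*

*(c) For every $s\in\mathcal T$,*
$$\hat w(s)\big(\mathcal E_s(\hat\pi)-R(s)\big)\le\eta\,\Gamma_{T-|s|}.\tag{6}$$

*Proof.* (a) The map $Q\mapsto r_Q$ is a bijection, by backward induction. By (4),
$$\langle w^\pi,r_Q\rangle+\mathcal H(\pi)=V_Q(s_0)-\langle w^\pi,\log(\pi/\pi_Q)\rangle\le V_Q(s_0),$$
with equality at $\pi=\pi_Q$. So $V_Q(s_0)$, a smooth function of $r_Q$, is convex with gradient $w^{\pi_Q}$. It follows that $\mathcal J$ is strongly concave in $r_Q$, and that its unique maximizer satisfies $r_{\hat Q}=2\alpha(1-\hat w)$.

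Substituting this into the display shows that $\hat\pi$ minimizes $2\alpha\langle w^\pi,\hat w\rangle-\mathcal H(\pi)$. Therefore $F(\pi)-F(\hat\pi)\ge\alpha\|w^\pi-\hat w\|^2$. The equality case of the display gives
$$V_{\hat Q}(s_0)=2\alpha\big(\Gamma_T-\mathcal E(\hat\pi)\big)+\mathcal H(\hat\pi).$$
Cauchy–Schwarz gives $M_T\ge1/Z$, and (3) follows.

(b) Definition 2 gives $w^{\rm bt}(sa)(1+\gamma R(sa))=w^{\rm bt}(s)R(s)$, which is the first claim. Now (4) gives the first identity in (5), including for $\pi=\pi^{\rm bt}$. Expanding the square gives the second.

(c) Changing $\hat\pi$ only on the subtree of $s$ changes $F$ by $\gamma^{|s|}P^{\hat\pi}(s)>0$ times the change in $\alpha\hat w(s)\mathcal E_s-\mathcal H_s$. Replace $\hat\pi$ by $\pi^{\rm bt}$ there. The claim follows from optimality of $\hat\pi$ and $0\le\mathcal H_s\le\Gamma_{T-|s|}\log|\mathcal V|$. ∎

### A.2 Proposition 1

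*Proof.* The sampler is a finite absorbing Markov chain. For $s\ne s_0$, let $f(s)$ be the probability that, started at $s$, it finishes without erasing the last token of $s$. Then $f=1$ at depth $T$.

A visit to a non-terminal $s\ne s_0$ has three possible outcomes. The sampler erases, with probability $\gamma/(1+\gamma)$. It finishes through $sa$ without returning, with probability $\pi^\star(a|s)f(sa)/(1+\gamma)$. Otherwise it visits $s$ again. Hence
$$f(s)=\frac{C(s)}{\gamma+C(s)},\qquad C(s):=\sum_{a\in\mathcal A(s)}\pi^\star(a|s)f(sa).$$
Backward induction gives $C=1/R$ and $f=1/(1+\gamma R)$.

Conditional on finishing without leaving the subtree of $s$, the next output token is $a$ with probability $\pi^\star(a|s)f(sa)/C(s)=\pi^{\rm bt}(a|s)$. This also holds at the root. The rest of the run is the same conditioned process started at $sa$. So the output law is $P^{\pi^{\rm bt}}$.

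Set $v(s)=2\alpha\big(\Gamma_{T-|s|}-w^{\rm bt}(s)R(s)\big)$. Lemma 1(b) gives $\nabla v=2\alpha(1-w^{\rm bt})$. By (4), $V_Q(s_0)=\langle w^{\rm bt},r_Q-\log\pi_Q\rangle$. Substitute this in (2) and complete the square:
$$\mathcal J(Q)=\alpha\|1-w^{\rm bt}\|^2+\langle w^{\rm bt},\log\pi_Q\rangle-\frac1{4\alpha}\|r_Q-\nabla v\|^2 .$$
Since $r_{Q+v}=r_Q+\nabla v$, this is the stated identity.

Finally, (5) and (6) give $\|\hat w-w^{\rm bt}\|^2\le\eta\Gamma_T$, which tends to zero as $\alpha\to\infty$. ∎

### A.3 Proposition 2

*Proof.* Define
$$U_t=\sum_{k=1}^{T-t}\gamma^{k-1}(M_{t+k}-\eta)=\mathbb E_{\hat\pi}\big[\hat w(s_t)\mathcal E_{s_t}(\hat\pi)\big]-\eta\Gamma_{T-t}.$$
Fix $1\le t\le T-1$ and let $n=T-t$. Since $\pi^{\rm bc}/\pi^\star\le1/p$,
$$R(s_t)\le\mathcal E_{s_t}(\pi^{\rm bc})\le\sum_{k=1}^n\gamma^{k-1}p^{-k}=p^{-n}S_n.$$
Thus (6) gives $U_t\le p^{-n}S_nM_t$. Using $S_{n+1}=p^n+\gamma S_n$, we obtain
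$$U_{t-1}+\eta=M_t+\gamma U_t\ge\frac{S_{n+1}}{S_n}U_t,\qquad\text{that is,}\qquad\frac{U_t}{S_n}\le\frac{U_{t-1}}{S_{n+1}}+\frac{\eta}{S_{n+1}}.$$
Sum over $t$. Since $S_1=1$ and $M_T=U_{T-1}+\eta$,
$$M_T\le\frac{U_0}{S_T}+\eta\sum_{n=1}^T\frac1{S_n}.$$

We have $w^{\pi_p^\star}\le1/Z$ everywhere, so (5) and (6) give $U_0\le R(s_0)\le\mathcal E(\pi_p^\star)\le\Gamma_T/Z$. Jensen's inequality gives
$$\operatorname{Reg}(\hat\pi)=\mathbb E_{\hat\pi}\log\big(Z\hat w(s_T)\big)\le\log(ZM_T),$$
which proves the first bound. The second uses $S_n\ge\mu^{n-1}\ge\mu^{T-1}$, $\Gamma_T\le T$ and $Z\le1$.

The only property of $\hat\pi$ used was (6), which $\pi^{\rm bt}$ satisfies with $\eta=0$. ∎

### A.4 Proposition 3

**A family of teachers.** Take integers $2\le b<p|\mathcal V|$, $k\ge1$ and $0\le j\le T-k$.

- In each of the first $k$ steps, $b$ fixed tokens have probability $p/b$ each. One of the resulting $b^k$ prefixes is *good*, and the others are *bad*.
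- In later steps, one fixed token has probability $1$. The exception is the last $j$ steps after a bad prefix, where it has probability $p$.

Remaining mass is spread evenly over the other tokens, and the teacher is uniform outside $\mathcal T$. Since $b<p|\mathcal V|$, the retained tokens on $\mathcal T$ are exactly those named.

The good leaf has teacher mass $(p/b)^k$, and the bad leaves have total mass at most $p^{k+j}$. So $\pi_p^\star$ gives the bad leaves probability at most $b^kp^j$. If $\pi$ gives the good prefix probability $\epsilon$, data processing yields
$$\operatorname{Reg}(\pi)\ge(1-\epsilon)(j\ell-k\log b)-\log2.\tag{7}$$

Zero probabilities are inessential. Replacing each probability $1$ by $1-\xi$, for small $\xi$, gives a teacher with full support and the same tree. The unique minimizer of $F$ is continuous in $\xi$.

*Proof of Proposition 3.* Take $b=\lceil2/\gamma\rceil$ and $k=\lceil3\log_2T\rceil$, with $T$ large. For BC, choose $j=T-k$. Then $\epsilon=b^{-k}\le T^{-3}$, and (7) gives the claim.

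For BD, let $\epsilon$ and $\epsilon^{\rm bt}$ be the probabilities of the good prefix under $\hat\pi$ and $\pi^{\rm bt}$. Put
$$G=(b/p)^k\sum_{t=k}^T\gamma^{t-1},\qquad B=\sum_{t=1}^T\gamma^{t-1}p^{-(t-T+j)_+}.$$
We use three estimates.

- The first identity in (5), for the policy that always follows the good prefix, gives $\epsilon^{\rm bt}G\le R(s_0)$.
- The policy uniform on bad prefixes has $w^\pi(s_t)\le2p^{-k-(t-T+j)_+}$. Hence $R(s_0)\le2p^{-k}B$.
- Keeping only the good path in the norm gives $G(\epsilon-\epsilon^{\rm bt})^2\le\|\hat w-w^{\rm bt}\|^2\le\eta T$.

Since $G\ge p^kG\ge(b\gamma)^k\ge T^3$, these imply
$$\epsilon\le\frac{2B}{p^kG}+\frac{\sqrt\eta}{T}.$$

If $\gamma<1$, choose $j=\min\{T-k,\lfloor(T-1)\log(1/\mu)/\ell\rfloor\}$. By convexity in $t$, $(t-T+j)_+\le(t-1)j/(T-1)$. So every term of $B$ is at most $1$, and $\epsilon=O(1/T)$. Since $j\ell=T\log(1/\mu)-O(\log T)$, (7) gives the claim.

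If $\gamma=1$, then $b=2$. Choose $j=\lfloor\log(2^kT/\log T)/\ell\rfloor=O(\log T)$. Then
$$B\le T+\frac{p^{-j}}{1-p}=O\Big(\frac{2^kT}{\log T}\Big),\qquad p^kG=2^k(T-k+1),$$
so $\epsilon=O(1/\log T)$. Since $j\ell-k\log2=\log T-\log\log T+O(1)$, (7) again gives the claim. ∎

### A.5 Proposition 4

*Proof.* (i) Let $n=T-|s|$. The likelihood ratio of $\pi_p^\star$ to the teacher over $k$ steps from $s$ to $s'$ is $z_{n-k}(s')/z_n(s)\le c^2\lambda^{-k}$. Hence
$$R(s)\le\mathcal E_s(\pi_p^\star)\le c^2\sum_{k=1}^n\gamma^{k-1}\lambda^{-k}.\tag{8}$$
By (6) at the root and $\lambda\le1$,
$$\gamma^{T-1}M_T\le\mathcal E(\hat\pi)\le(c^2+\eta)\sum_{k=1}^T\gamma^{k-1}\lambda^{-k}.$$
Now use $Z\le c\lambda^T$ and $\operatorname{Reg}(\hat\pi)\le\log(ZM_T)$.

(ii) The upper bounds follow from $\operatorname{Reg}(\pi^{\rm bc})\le T\ell$ and Proposition 2. For the lower bounds, all constants below are independent of $n$ and $T$.

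Since $K$ is positive with unequal row sums, the Perron–Frobenius theorem shows that $\lambda<1$, that $h$ is not constant, and that $z_n/\lambda^n$ converges to a positive multiple of $h$. For a positive vector $g$, write $\operatorname{osc}(g)=\log(\max g/\min g)$. This is subadditive under entrywise products and quotients.

*Step 1: $\pi^{\rm bt}$ and $\pi_p^\star$ differ at a constant fraction of depths.* With $n$ tokens remaining, $R(s)$ depends only on $x(s)$. Call this vector $R_n$. For $n\ge1$, let $C_n=1/R_n$ and $f_n=C_n/(\gamma+C_n)$. Then $C_{n+1}=Kf_n$. By (8), $R_n\le c^2/(\lambda-\gamma)$, so $\theta\le f_n\le1$ for a constant $\theta>0$.

Put $d_n=\operatorname{osc}(f_n/z_n)$. Each entry of $Kf_n/Kz_n$ is a weighted average of entries of $f_n/z_n$. Therefore
$$\operatorname{osc}(C_{n+1}/z_{n+1})\le d_n,\qquad\operatorname{osc}(\gamma+C_{n+1})=\operatorname{osc}(C_{n+1}/f_{n+1})\le d_n+d_{n+1}.$$
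The derivative of $\log(\gamma+C)$ with respect to $\log C$ is $C/(\gamma+C)$. It is at least $\theta$ between the smallest and largest entries of $C_{n+1}$. Consequently,
$$\operatorname{osc}(z_{n+1})\le d_n+(d_n+d_{n+1})/\theta.$$
The left side tends to $\operatorname{osc}(h)>0$. So there is $d>0$ such that $\max\{d_n,d_{n+1}\}\ge d$ for all large $n$.

With $n+1$ tokens remaining at state $x$, the next finite state has law proportional to $K(x,\cdot)f_n$ under $\pi^{\rm bt}$, and to $K(x,\cdot)z_n$ under $\pi_p^\star$. All entries of both laws exceed a constant $q>0$. If their $\ell_1$ distance is $\xi$, each log ratio has magnitude at most $\xi/q$, so $d_n\le2\xi/q$. Thus, at $T/2-O(1)$ depths, every state satisfies
$$\|\pi^{\rm bt}(\cdot|s)-\pi_p^\star(\cdot|s)\|_1\ge qd/2.$$

*Step 2: $\hat\pi$ is close to $\pi^{\rm bt}$.* Apply (5) in the subtree of $s$ and keep only its first level. Cauchy–Schwarz and (6) give
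$$\|\hat\pi(\cdot|s)-\pi^{\rm bt}(\cdot|s)\|_1^2\le\sum_{a\in\mathcal A(s)}\frac{(\hat\pi(a|s)-\pi^{\rm bt}(a|s))^2}{\pi^\star(a|s)}\le\frac{\eta}{(1-\gamma)\hat w(s)}.$$
Also $\mathbb E_{\hat\pi}[1/\hat w(s_t)]=z_t(s_0)\le c\lambda^t$. The expected squared distances therefore sum to $O(1)$ over all depths.

*Step 3: conclusion.* The chain rule, Pinsker's inequality and $\|x+y\|_1^2\ge\frac12\|x\|_1^2-\|y\|_1^2$ give
$$\operatorname{Reg}(\hat\pi)\ge\frac14\sum_{t=0}^{T-1}\mathbb E_{\hat\pi}\|\pi^{\rm bt}(\cdot|s_t)-\pi_p^\star(\cdot|s_t)\|_1^2-O(1)=\Omega(T).$$
For BC, the next-state law is proportional to $K(x,\cdot)$. The last paragraph of Step 1 applies with $f_n=\mathbf 1$ and $d_n=\operatorname{osc}(z_n)\to\operatorname{osc}(h)$. The chain rule and Pinsker's inequality again give $\Omega(T)$. ∎

### A.6 Proposition 5

*Proof.* (i) Let $L_t=\mathbb E_{\hat\pi}\log\hat w(s_t)\le\log M_t$. Then
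$$D_\gamma(\hat\pi)=\sum_{t=1}^T\gamma^{t-1}(L_t-L_{t-1})=\sum_{t=1}^T\nu_tL_t,$$
where $\nu_t=(1-\gamma)\gamma^{t-1}$ for $t<T$ and $\nu_T=\gamma^{T-1}$. These weights sum to one and satisfy $\nu_t\le\gamma^{t-1}$. Jensen's inequality and (6) give
$$D_\gamma(\hat\pi)\le\log\mathcal E(\hat\pi)\le\log\big(R(s_0)+\eta\Gamma_T\big).$$
Finally, $R(s_0)\le\sum_{k\ge1}\gamma^{k-1}p^{-k}=1/(p-\gamma)$.

(ii) Use the teachers of A.4 with $j=T-k$. Let $\delta$ be the probability of a bad prefix under $\hat\pi$. At depth $t\ge k$, bad states have teacher mass at most $p^t$, so Cauchy–Schwarz gives $M_t\ge\delta^2p^{-t}$. The policy that always follows the good prefix has energy at most $(b/p)^k/(1-\gamma)$. By (5) and (6),
$$\delta^2\sum_{t=k}^T\gamma^{t-1}p^{-t}\le\frac{(b/p)^k+\eta}{1-\gamma}.\tag{9}$$

The student's first $k$ tokens have entropy at most $h_2(\delta)+\delta k\log b$, where $h_2$ is binary entropy. At each of these steps, the divergence from the teacher is $\log(b/p)$ minus the student's conditional entropy. Later steps contribute nonnegative divergences. Hence
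$$D_\gamma(\hat\pi)\ge\Gamma_k\log(b/p)-h_2(\delta)-\delta k\log b.\tag{10}$$
For $p\le\gamma$ and fixed $k$, the sum in (9) diverges as $T\to\infty$, so $\delta\to0$. Letting $k\to\infty$ afterwards proves the claim. ∎

### A.7 Proposition 6

*Proof.* (i) Let $N_n$ be the largest expected number of calls needed to reach depth $n$ from a state of depth $n-1$. It is finite, and $N_1\le1/p$. For $n\ge2$, conditioning on the first move gives
$$(1+\gamma)N_n\le1+(1-p)N_n+\gamma(N_{n-1}+N_n).$$
Thus $N_n\le(1+\gamma N_{n-1})/p$, and by induction $N_n\le np^{-1}(\mu/p)^{n-1}$. Summing over $n$ bounds $N$. Adding Proposition 2 with $\eta=0$ gives the second claim.

(ii) Let $k=\lceil\log_b((N+1)T)\rceil$. If $k>T$, the claimed bound is negative. Otherwise use the teachers of A.4 with $j=T-k$.

First run the algorithm on the variant in which all $b^k$ prefixes are bad. Say that one of these prefixes is *touched* if a query or the output begins with it. At most $N+1$ are touched in expectation, so some prefix $y$ is touched with probability at most $(N+1)b^{-k}\le1/T$.

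Making $y$ good changes the teacher only at states beginning with $y$. With the same randomness, the two runs agree unless $y$ is touched. On the modified teacher, the output therefore begins with $y$ with probability $\epsilon\le1/T$. By (7), its regret is at least
$$(T-1)\ell-k\log(b/p)-\log2 .$$
Substituting $k\le\log_b(b(N+1)T)$ completes the proof. ∎
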